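# Sample-to-sample fluctuations of the internal energy in the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that below the critical temperature the internal energy of the zero-field SK model fluctuates by much more than the predicted amount $N^{1/6}$. Averaged over any interval of temperatures, its fluctuations are at least of order $N^{1/3}$, and they never exceed order $N^{1/2}$. For the tails we find the exact order, which is Gaussian on the scale $N^{1/2}$. If $N^{2/3}\ll x\ll N$, a deviation $x$ of either sign has probability $\exp(-\Theta(x^2/N))$ at a positive fraction of the temperatures in the interval. The cause is chaos in temperature. We show that keeping two copies at inverse temperatures $\beta\pm\delta$ in the same pure state costs a free energy of order at least $N\delta^2$.

## 1. Introduction

The free energy of the Sherrington–Kirkpatrick (SK) model [1] is given in the thermodynamic limit by Parisi's formula [2–4]. For finite $N$, Aspelmeier, Billoire, Marinari and Moore [5] proposed stopping the Parisi scheme after about $N^{1/6}$ steps. This led them to three predictions for the low-temperature phase:

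1. Corrections to the free energy per spin are of order $N^{-2/3}$.
2. The total free energy fluctuates from sample to sample by $N^{1/6}$.
3. The total internal energy also fluctuates by $N^{1/6}$.

Aronow and Lopatto [6] have proved the first as an upper bound, and a proof of the second is given in [7]. The third was supported in [5] by simulations of up to 4096 spins. In this paper we show that it is false, and that it is incompatible with the other two.

We take independent standard Gaussian couplings $g_{ij}$ and write
$$
H(\sigma)=\frac1{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j,\qquad F(\beta)=\log\sum_{\sigma\in\{\pm1\}^N}e^{\beta H(\sigma)},\qquad P(\beta)=\lim_{N\to\infty}\frac{\mathbb EF(\beta)}N .
$$
The Gibbs measure is $G_\beta$, its average is $\langle\cdot\rangle_\beta$, and the overlap is $R(\sigma,\tau)=\sigma\cdot\tau/N$. Up to sign, the internal energy is $U(\beta)=F'(\beta)=\langle H\rangle_\beta$. Put $\bar U=U-\mathbb EU$.

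**Theorem 1.** *(a) For all $\beta>0$, $N$ and $x>0$,*
$$
\operatorname{Var}U(\beta)\le N/2,\qquad \mathbb P(\pm\bar U(\beta)\ge x)\le e^{-x^2/N}.
$$
*Let $I\subset(1,\infty)$ be a compact interval of positive length. There are $c,C>0$ such that the following hold for all large $N$.*

*(b) $\displaystyle\int_I\mathbb E|\bar U(\beta)|\,d\beta\ge cN^{1/3}$.*

*(c) For each sign and each $x\in[CN^{2/3},cN]$, the set of $\beta\in I$ at which*
$$
\mathbb P(\pm\bar U(\beta)\ge x)\ge e^{-Cx^2/N}
$$
*has Lebesgue measure at least $c$.*

The prediction also fails at fixed temperatures. For each $n$, the set of $\beta>1$ with $\mathbb E|\bar U(\beta)|\le nN^{1/3}/\log N$ for all $N\ge2$ is closed, and by (b) it has empty interior. Baire's theorem gives
$$
\limsup_{N\to\infty}\frac{\log N}{N^{1/3}}\,\mathbb E|\bar U(\beta)|=\infty\qquad\text{on a dense }G_\delta\text{ subset of }(1,\infty).
$$

The main step is an estimate for two copies with the same bonds. Let $q=q(\beta)$ be the Edwards–Anderson parameter, the largest point in the support of the Parisi measure, and let $\beta_\pm=\beta\pm\delta$.

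**Theorem 2.** *For every $\beta>1$ there is $c\in(0,q)$ such that for all $N$, $0<\delta\le c$ and $0<s\le c\sqrt\delta$,*
$$
\mathbb E\Big(\sum_{|R(\sigma,\tau)|\ge q-c}e^{\beta_+H(\sigma)+\beta_-H(\tau)}\Big)^{s}\le (N+1)\exp\Big(sN\big[P(\beta_+)+P(\beta_-)-c\delta^2\big]\Big).
$$

The idea that chaos in temperature goes with large energies and entropies, which nearly cancel in the free energy, comes from droplet theory [10]. Krzakala and Martin [11] studied it in a mean-field setting. Rizzo and Crisanti [12] found a cost quadratic in $\delta$ by a replica expansion near the critical point.

Rigorous chaos results for mixed models were obtained in [13]. For the SK model, chaos at any two fixed temperatures was proved in [9]. We need temperatures whose difference is a negative power of $N$, so the quadratic rate and the uniformity in $N$ in Theorem 2 are essential.

Section 2 reduces Theorem 2 to a comparison of two quadratic functionals. They are computed in Secs. 3 and 4 and compared in Sec. 5, with two technical steps left to the Appendices. Theorem 1 is proved in Sec. 6, and Sec. 7 says what remains open.

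## 2. Theoretical framework

Fix $\beta>1$. For a distribution function $\alpha$ on $[0,1]$, let $\Phi=\Phi_\alpha$ solve
$$
\Phi_t+\tfrac{\beta^2}2(\Phi_{xx}+\alpha\Phi_x^2)=0,\qquad \Phi(1,x)=\log2\cosh x,
$$
and put $\mathcal P(\alpha)=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\alpha(t)\,dt$. Then $P(\beta)=\min\mathcal P$, and the minimizer $\zeta$ is unique [4, 14]. The $x$-derivatives of $\Phi$ of each positive order are bounded uniformly in $\alpha$.

With $W$ a Brownian motion, the Parisi diffusion is
$$
dB_t=\beta\alpha(t)m_t\,dt+dW_t,\qquad B_0=0,\qquad X=\beta B,\qquad m_t=\Phi_x(t,X_t).
$$
Put $a_t=\beta\Phi_{xx}(t,X_t)$ and $\Gamma_\alpha(t)=\mathbb Em_t^2$. Itô's formula gives
$$
dm=a\,dW,\qquad da=-\beta\alpha a^2dt+\beta^2\Phi_{xxx}\,dW,\qquad \Gamma_\alpha''=\beta^4\,\mathbb E[\Phi_{xxx}^2-2\alpha\Phi_{xx}^3].\tag{1}
$$
Unless stated otherwise, $\alpha=\zeta$ and $\Gamma=\Gamma_\zeta$.

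We use three results from recent preprints. Each holds for every fixed $\beta>1$.

* **(I)** [8, Theorems 1.1 and 1.2, Corollary 5.6]. The measure $d\zeta$ has support $[0,q]$ with $0<q<1$. It consists of a density, smooth on the closed interval, and an atom at $q$ of mass greater than $\sqrt2-1>2/5$. On an interval where $\zeta$ is constant and positive, $\Gamma'$ first decreases and then increases, either part possibly being empty.
* **(II)** [6, Theorem 1.4]. For large $N$, we have $0\le NP(\beta)-\mathbb EF(\beta)\le C_\beta N^{1/3}$ and $\operatorname{Var}F(\beta)\le C_\beta N^{7/15}$.
* **(III)** [9, Theorem 1.2]. The law of $|R|$ under $\mathbb EG_\beta^{\otimes2}$ converges to $d\zeta$.

Theorem 2 uses only (I).

Write $y=1-q$ and $\chi=1-m_q^2=\operatorname{sech}^2X_q$, so that $a_q=\beta\chi$. Optimality of $\zeta$ gives $\Gamma(t)=t$ on its support [15]. Hence, for $t\le q$,
$$
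\mathbb Em_t^2=t,\qquad \mathbb Ea_t^2=1,\qquad \mathbb E\chi=y,\qquad \mathbb Ea_t=\beta y+\beta\int_t^q\zeta .\tag{2}
$$
We need two more consequences of (I):
$$
\Gamma(t)\le t-c(t-q)^2\quad(q\le t\le1),\tag{3}
$$
$$
\mathcal P(\zeta\vee s)\le P(\beta)+Cs^4\quad(0\le s\le1).\tag{4}
$$

For (3), note that $\Gamma''(q-)=0$, so (1) and the atom give $\Gamma''(q+)<0$. By (I), $\Gamma(t)-t$ decreases after $q$ and can turn upward at most once. It is negative at $t=1$, so it is negative on all of $(q,1]$.

For (4), the function $\Phi_{xxx}$ is odd in $x$ and solves a linear homogeneous parabolic equation with bounded coefficients. It is negative for $t=q$, $x>0$. The maximum principle and Hopf's lemma give $\Phi_{xxxx}(0,0)<0$. Since $\Gamma''=0$ on $[0,q)$, Eq. (1) then gives $\zeta(t)\ge ct$, a bound that also appears in [6]. Thus $\|\zeta\vee s-\zeta\|_1\le Cs^2$.

The derivative of $\mathcal P$ at $\alpha$ in a direction $f$ is $\frac{\beta^2}2\int f(t)(\Gamma_\alpha(t)-t)\,dt$ [15]. The Feynman–Kac formula and Gronwall's inequality give $\|\Gamma_\alpha-\Gamma\|_\infty\le C\|\alpha-\zeta\|_1$. Integrating along the segment from $\zeta$ to $\zeta\vee s$ proves (4).

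We now define the two functionals. Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2[0,q]$, and let integrals without limits run over $[0,q]$. For $f\in L^2[0,q]$ put
$$
\hat f(t)=\int_0^tf,\qquad K_f=\int f\,dB,\qquad M_f=\int f\,dm,\qquad (Af)(t)=\int\big(2-\zeta(t\vee t')\big)f(t')\,dt'.
$$
A square-integrable functional $v$ of the path up to time $q$ can be written as $v=\mathbb Ev+\int v'_t\,dW_t$. Put $\kappa_v(t)=\mathbb E[a_tv'_t]$. Then $\mathbb E[vM_f]=(f,\kappa_v)$, and in particular $\mathbb E[vm_t]=\hat\kappa_v(t)$. Define
$$
\begin{aligned}
\Omega(k)&=\tfrac14\big(y-2\beta\hat k(q)\big)^2-\tfrac{\beta^2y}2\|k\|^2-\beta^2\!\int\zeta k\hat k\\
&=\tfrac{y^2}4+\tfrac{\beta^2}2(k,Ak)-\tfrac y2\big(\|1+\beta k\|^2-q\big),
\end{aligned}\tag{5}
$$
$$
\Pi(v)=\frac{\beta^2}2\int\Big(\int_t^q\zeta\Big)\,\mathbb E\big(v'_t-\kappa_v(t)a_t\big)^2dt,
$$
and
$$
\mathcal C(k)=\tfrac12\mathbb E\big[\chi K_{1+\beta k}^2\big]+\Omega(k),\qquad
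\mathcal Q(v)=\mathbb E\Big[vK_{1+\beta\kappa_v}-\frac{v^2}{2\chi}\Big]+\Omega(\kappa_v)+\Pi(v).
$$
Finally, let $Z_R$ be the sum of $e^{\beta_+H(\sigma)+\beta_-H(\tau)}$ over the pairs with overlap exactly $R$.

**Proposition 3.** *Let $k$ be bounded and $\gamma>0$. There is $c>0$ such that for all $N$, $0<\delta\le c$, $0<s\le c\sqrt\delta$ and $R\ge q-c$,*
$$
\frac1{sN}\log\mathbb EZ_R^s\le2P(\beta)+2\delta^2\big(\mathcal C(k)+\gamma\big).
$$

**Proposition 4.** *If $v=\chi K_\ell$ with $\ell\in L^2[0,q]$, then as $\delta\to0$,*
$$
P(\beta_+)+P(\beta_-)\ge2P(\beta)+2\delta^2\mathcal Q(v)-o(\delta^2).
$$

**Proposition 5.** *There is a smooth $k$ with $\mathcal C(k)<\mathcal Q(\chi K_{1+\beta k})$.*

Theorem 2 follows on taking $\gamma$ smaller than this gap. Indeed $Z_{-R}=Z_R$, the overlap takes $N+1$ values, and $(\sum Z_R)^s\le\sum Z_R^s$.

One may think of $v$ as the response of the local magnetization of one state to a change of temperature. The term $\Pi$ is then what the system gains by being free to change state.

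## 3. Two copies in the same state

We use the two-copy form of Guerra's bound [3, 4, 13, 15], with a fractional moment as in [16].

Fix $r\in[0,1]$ and put $u=r\vee q$ and $\alpha=\zeta\vee2s$. Let $\nu=\alpha/2$ on $[0,r)$ and $\nu=\alpha$ on $[r,u]$. Extend $k$ by zero and set
$$
\rho_\pm=1\pm\delta k,\qquad Q_{\pm\pm}(t)=\int_0^t\rho_\pm^2,\qquad Q_{+-}(t)=Q_{-+}(t)=\int_0^{t\wedge r}\rho_+\rho_-,
$$
$$
\theta=\frac14\sum_{i,j=\pm}\beta_i\beta_jQ_{ij}^2,\qquad \Theta(\delta)=\frac14\sum_{i=\pm}\beta_i^2\big(1-Q_{ii}(u)\big)^2-\int_0^u\nu\,d\theta .
$$
For a pair of paths $B^\pm$ let
$$
Y^\pm=\beta_\pm\int_0^u\rho_\pm\,dB^\pm,\qquad T_{\delta,\lambda}=\log\sum_{\epsilon,\epsilon'=\pm1}e^{\epsilon Y^++\epsilon'Y^-+\lambda\epsilon\epsilon'} .
$$
Under $\mathbb E^*$, let $B^\pm$ be two Parisi diffusions for $\alpha$ that agree up to time $r$ and are conditionally independent afterwards.

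**Lemma 6.** *If $Q_{\pm\pm}(u)\le1$ and $Q_{+-}(u)=R$, then for every $\lambda$,*
$$
\frac1{sN}\log\mathbb EZ_R^s\le2\mathcal P(\alpha)+\Theta(\delta)-\Theta(0)-\lambda R+\log\mathbb E^*e^{T_{\delta,\lambda}-T_{0,0}} .\tag{6}
$$

*Proof.* By approximation we may replace $\alpha$ by a step function that is at least $2s$ and equals $1$ on $[q,1]$. Adding an independent $\mathcal N(0,\frac12)$ constant to $H$ increases the left side and makes the covariance $NR^2/2$.

Let $B^\pm$ first be Brownian motions that agree up to time $r$ and then have independent increments. Let $\mathcal Y(T)$ be the result of applying $T\mapsto\nu^{-1}\log\mathbb Ee^{\nu T}$ to their increments, backwards in time, over the steps of $\nu$.

Take a Ruelle cascade [17] whose parameters are $s$ followed by the successive values of $\nu$. By continuity we may suppose that these are strictly increasing and less than $1$. Give each first-level branch an independent copy of $H$. To the lower levels attach $N$ independent copies of the increments of $B^\pm$. Also attach Gaussian increments of variance $2\,d\theta$, whose sum along a branch is $z$. On pairs with overlap $R$, interpolate with
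$$
\sqrt t\,\big[\beta_+H(\sigma)+\beta_-H(\tau)+\sqrt N z\big]+\sqrt{1-t}\,\sum_{n\le N}(\sigma_nY^+_n+\tau_nY_n^-).
$$

For two leaves in different first-level branches, both processes have covariance zero. Otherwise their covariances differ by $\frac N2\sum\beta_i\beta_j(R_{ij}-Q_{ij})^2\ge0$. Here $R_{ij}$ are the four overlaps between the two pairs, and $Q$ is evaluated at the branching time. Gaussian integration by parts therefore bounds the $t$-derivative of the expected log partition function by the diagonal term $\frac N4\sum\beta_i^2(1-Q_{ii}(u))^2$.

At $t=1$ the value is $s^{-1}\log\mathbb EZ_R^s+N\int_0^u\nu\,d\theta$. At $t=0$, introducing $\lambda$ and dropping the constraint bounds it by $N(\mathcal Y(T_{\delta,\lambda})-\lambda R)$. Hence
$$
\frac1{sN}\log\mathbb EZ_R^s\le\mathcal Y(T_{\delta,\lambda})-\lambda R+\Theta(\delta).
$$

At $\delta=\lambda=0$, the recursion is solved by $\sum_\pm\Phi_\alpha(t,\beta B_t^\pm)-\beta^2(1-u)$. Thus $\mathcal Y(T_{0,0})+\Theta(0)=2\mathcal P(\alpha)$, and the exponential tilts of this recursion produce the law $\mathbb E^*$.

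The difference $S$ between the recursions for $T_{\delta,\lambda}$ and $T_{0,0}$ evolves by $S\mapsto\nu^{-1}\log\mathbb E^*e^{\nu S}$, conditionally on the past. Since $\nu\le1$, this is at most $\log\mathbb E^*e^S$. Iterating proves (6). ∎

*Proof of Proposition 3.* Suppose first that $|R-q|\le\eta$ with $\eta$ small. Take $\lambda=0$ and choose $r=R+O(\delta^2)$ so that $Q_{+-}(u)=R$. Writing $K_f^\pm=\int_0^uf\,dB^\pm$, we have
$$
Y^\pm=\beta B_u^\pm\pm\delta K^\pm_{1+\beta k}+\delta^2K_k^\pm .
$$
The drifts are bounded, so these variables have uniformly Gaussian tails. The first-order term of $T_{\delta,0}-T_{0,0}$ is $\delta S_1$, where
$$
S_1=m_u^+K^+_{1+\beta k}-m_u^-K^-_{1+\beta k}.
$$
It has mean zero by symmetry. Therefore, uniformly in $r$ and $s$,
$$
\log\mathbb E^*e^{T_{\delta,0}-T_{0,0}}=\delta^2\,\mathbb E^*\Big[\tfrac12S_1^2+\big(1-(m_u^+)^2\big)(K^+_{1+\beta k})^2+2m_u^+K_k^+\Big]+O(\delta^3).
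$$
As $(r,s)\to(q,0)$, we have $S_1\to0$ in $L^2$. The expectation on the right thus tends to $\mathbb E[\chi K_{1+\beta k}^2]+2\mathbb E[m_qK_k]$. By (2),
$$
\mathbb E[m_qK_k]=\beta y\,\hat k(q)+\beta\int\zeta\,(\hat k+tk).\tag{7}
$$

The function $\Theta$ is an even polynomial in $\delta$ whose coefficients are continuous in $(r,s)$. We compute it at $(q,0)$. The coefficient of $\delta^2$ in $\frac14(\beta+\delta)^2(y-2\delta p_1-\delta^2p_2)^2$ is
$$
w(p_1,p_2)=\tfrac14(y-2\beta p_1)^2-\beta yp_1-\tfrac{\beta^2y}2p_2 .\tag{8}
$$
Also $\theta'(t)=\frac12\int_0^t\big(\sum_i\beta_i\rho_i(t)\rho_i(t')\big)^2dt'$, and the inner sum equals
$$
2\beta+2\delta^2\big[k(t)+k(t')+\beta k(t)k(t')\big].
$$
So the coefficient of $\delta^2$ in $\Theta/2$ is
$$
w\big(\hat k(q),\|k\|^2\big)-\beta\int\zeta\,(tk+\hat k+\beta k\hat k).
$$
Adding (7) to this gives $\Omega(k)$. By (4), the right side of (6) is at most
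$$
2P(\beta)+Cs^4+2\delta^2\big(\mathcal C(k)+o(1)\big)\qquad\text{as }\eta,s,\delta\to0 .
$$
Since $s^4\le c^4\delta^2$, the claim holds in this range once $\eta$ is fixed small and $c\le\eta$ is small.

If $R\ge q+\eta$, use Lemma 6 with $k=0$, $r=R$ and $\lambda=R-\Gamma_\alpha(R)$. At $\delta=0$ the last term of (6) is
$$
\log\big(\cosh\lambda+\Gamma_\alpha(R)\sinh\lambda\big)\le\lambda\Gamma_\alpha(R)+\lambda^2/2 .
$$
The bound (6) is thus at most $2P(\beta)+Cs^4+C\delta-\lambda^2/2$. By (3), $\lambda$ is bounded away from zero for small $s$. This gives the claim for small $c$. ∎

## 4. The equilibrium free energy at nearby temperatures

We bound $P$ from below with a trial martingale. This is the elementary half of Mourrat's martingale form of the Parisi formula [18]. The energy term below also appears in [19].

Let $\varphi(n)$ be the entropy of a $\pm1$ variable with mean $n$. Let $n=\int b_t\,dW_t$ take values in $(-1,1)$, and put $p=\mathbb En^2$. Define
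$$
\mathcal F(\beta',n)=\beta'\int(\mathbb Eb_t^2)^{1/2}\,\mathbb Eb_t\,dt+\mathbb E\varphi(n)+\tfrac14\beta'^2(1-p)^2 .
$$

Make the deterministic time change $t\mapsto\int_0^t\mathbb Eb^2$. It turns $\int_0^t(\mathbb Eb^2)^{1/2}dW$ into a Brownian motion $\tilde W$ on $[0,p]$. It turns $\int_0^tb\,dW$ into a martingale $n_t$ with $\mathbb En_t^2=t$ and $n_p=n$. The first term of $\mathcal F$ is $\beta'\mathbb E[n_p\tilde W_p]$. Continue both processes to time $1$ by
$$
n_t=\tanh Y_t,\qquad dY=\beta'^2\tanh Y\,dt+\beta'd\tilde W,\qquad Y_p=\operatorname{artanh}n .
$$

Let $\alpha$ be the Parisi minimizer at $\beta'$. Use the martingale $n_t$ as a control in the representation of [14], and apply $\log2\cosh x\ge n_1x+\varphi(n_1)$. This gives
$$
P(\beta')\ge\mathbb E\big[\beta'n_1\tilde W_1+\varphi(n_1)\big]+\frac{\beta'^2}2\int_0^1\alpha\,(\mathbb En_t^2-t)\,dt .
$$
Itô's formula for $\log2\cosh Y_t=n_tY_t+\varphi(n_t)$ gives
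$$
\mathbb E\big[\beta'n_1(\tilde W_1-\tilde W_p)+\varphi(n_1)\big]=\mathbb E\varphi(n_p)+\frac{\beta'^2}2\int_p^1(1-\mathbb En_t^2)\,dt .
$$
Combining the two,
$$
P(\beta')\ge\mathcal F(\beta',n)-\frac{\beta'^2}2\int_p^1(1-\alpha)(\mathbb En_t^2-t)\,dt .\tag{9}
$$
For $\beta'=\beta$ and $n=m_q$, every step is an equality. Hence $\mathcal F(\beta,m_q)=P(\beta)$.

*Proof of Proposition 4.* Truncate $K_\ell$ symmetrically. The resulting $v$ is odd under $W\to-W$, and $\mathcal Q(v)$ converges as the truncation is removed. We may therefore assume that $\mathbb Ev=0$ and $|v|\le C\chi$.

Apply (9) with $\beta'=\beta_\pm$ and $n=m_q\pm\delta v$. Then $|Y_p-X_q|\le C\delta$. Driving the two continuations by the same noise, Gronwall's inequality gives $|Y_{p+t}-X_{q+t}|\le C\delta$. After time $p$ the derivative of $\mathbb En^2$ is $\beta'^2\,\mathbb E\operatorname{sech}^4Y$. So (3) gives
$$
\mathbb En_{p+t}^2-(p+t)\le-ct^2+C\delta t\qquad\text{for }t\le\min(1-p,1-q).
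$$
On the remaining interval, of length $O(\delta)$, the left side stays negative. The integral in (9) is therefore at most $C\delta^3$.

It remains to expand $\mathcal F$, with $b=a\pm\delta v'$. Write $\kappa=\kappa_v$ and $d_t=\mathbb E(v_t'-\kappa(t) a_t)^2$. By (2), for almost every $t$,
$$
\big(\mathbb E(a_t+\delta v'_t)^2\big)^{1/2}=1+\delta\kappa(t)+\tfrac12\delta^2d_t+o(\delta^2).
$$
The symmetric second difference of the first integrand of $\mathcal F$ is at most $C\delta^2(1+\mathbb Ev_t'^2)$ in absolute value, so dominated convergence applies. Since $|v|\le C\chi$, the entropy has a Taylor remainder $O(\delta^3)$.

The coefficient of $\delta^2$ in $\frac12\sum_\pm\mathcal F(\beta_\pm,m_q\pm\delta v)$ is thus
$$
\int\big[\kappa\,\mathbb Ea+(1+\beta\kappa)\mathbb Ev'\big]+\frac\beta2\int d\;\mathbb Ea-\mathbb E\frac{v^2}{2\chi}+w\Big(\hat\kappa(q),\|\kappa\|^2+\int d\Big),
$$
with $w$ as in (8). By (2), the terms containing $d$ add up to $\Pi(v)$. For the others use
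$$
\int\kappa\,\mathbb Ea=\beta y\hat\kappa(q)+\beta\int\zeta\hat\kappa,\qquad \mathbb E[vK_f]=\int f\,(\mathbb Ev'+\beta\zeta\hat\kappa).
$$
The total is $\mathcal Q(v)$. ∎

## 5. The gain from changing state

Let $D_f$ denote differentiation with respect to the path $B$ in the direction $\hat f$. Then $D_fm_t=a_t\hat f(t)$, and Girsanov's theorem gives
$$
\mathbb ED_fV=\mathbb E\Big[V\int(f-\beta\zeta a\hat f)\,dW\Big].
$$
Since $K_f=\int f\,dW+\beta\int f\zeta m\,dt$, this reads
$$
\mathbb E[VK_f]=\mathbb ED_fV+\beta\iint f(t)\,\zeta(t\vee t')\,\kappa_V(t')\,dt\,dt'.
$$
Take $V=\chi V_0$ and use $D_f\chi=-2\beta\hat f(q)\chi m_q$. We obtain
$$
\mathbb E[\chi V_0K_f]=\mathbb E[\chi D_fV_0]-\beta\,(f,A\kappa_{\chi V_0}).\tag{10}
$$
We need this only for $V_0=K_\ell$ and $V_0=m_t$.

Given $k$, put
$$
\ell=1+\beta k,\qquad v=\chi K_\ell,\qquad \kappa=\kappa_v,\qquad e=k-\kappa .
$$
By the definitions,
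$$
\mathcal C(k)-\mathcal Q(v)+\Pi(v)=\beta\,\mathbb E[vK_e]+\Omega(k)-\Omega(\kappa).
$$
Equation (10) gives $\mathbb E[vK_e]=y(\ell,e)-\beta(e,A\kappa)$. Equation (5) gives
$$
\Omega(k)-\Omega(\kappa)=\beta^2(e,A\kappa)+\tfrac{\beta^2}2(e,Ae)-\beta y(\ell,e)+\tfrac{\beta^2y}2\|e\|^2 .
$$
The terms linear in $e$ cancel, leaving
$$
\mathcal Q(v)-\mathcal C(k)=\Pi(v)-\tfrac{\beta^2}2\big[y\|e\|^2+(e,Ae)\big].\tag{11}
$$

The equation $e=0$ says that the response is self-consistent. We only need to solve it approximately.

**Lemma 7.** *There are smooth $k_n$ with $\|e_n\|\to0$.*

**Lemma 8.** *For any such sequence, $\liminf\Pi(v_n)>0$.*

These are proved in Appendices A and B. Since $A$ is bounded, they and (11) prove Proposition 5. This completes the proof of Theorem 2.

## 6. Fluctuations of the internal energy

### 6.1 The upper bound

We use the log-concavity of the bonds given a spin configuration, as in [6]. Draw $g$, and then draw $\sigma$ from $G_\beta$. Given $\sigma$, the density of $g$ is proportional to
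$$
\exp\big(-|g|^2/2+\beta H(\sigma)-F(\beta)\big).
$$
Here $F$ is convex in $g$, and $H(\sigma)$ is linear with squared gradient $(N-1)/2$. By the Brascamp–Lieb inequality [20], $H(\sigma)$ has variance at most $N/2$ under this law and under each of its tilts by $e^{\lambda H(\sigma)}$.

By gauge symmetry, the conditional mean of $H(\sigma)$ does not depend on $\sigma$, so it equals $\mathbb EU$. Jensen's inequality now gives
$$
\mathbb Ee^{\lambda\bar U}\le\mathbb E\big\langle e^{\lambda(H-\mathbb EU)}\big\rangle_\beta\le e^{\lambda^2N/4},
$$
which proves Theorem 1(a).

### 6.2 Uniform constants

The function $q(\beta)$ is continuous. Indeed, uniqueness makes the Parisi measure weakly continuous in $\beta$, and by (I) its only atom sits at $q(\beta)$ and has mass above $2/5$.

Theorem 2 remains true when $c$ is decreased. So there is $c_0>0$ for which it holds with $c=c_0$ on a Borel set $I_1\subset I$ of measure at least $0.99|I|$.

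Likewise, by (II) and (III), there are $C_0$, $N_0$ and a set $I_2\subset I$ of measure at least $0.99|I|$ with the following property. For $b\in I_2$ and $N\ge N_0$, (II) holds at $b$ with constant $C_0$, and
$$
\mathbb EG_b^{\otimes2}\big(|R|\ge q(b)-c_0/4\big)\ge2/5 .\tag{12}
$$

Let $C_1N^{-1/3}\le\delta\le\delta_0$, with $C_1$ large and $\delta_0$ small. Call $\beta$ *good* if $\beta\in I_1$ and both $\beta_\pm\in I_2$. The good set has measure at least $|I|/2$. For $\delta_0$ small, $|q(\beta_\pm)-q|\le c_0/4$ on it. All estimates below are uniform in $\delta$ and in good $\beta$.

Apply Theorem 2 with $s=c_0\sqrt\delta$ and use Markov's inequality. Except with probability $(N+1)e^{-cN\delta^{5/2}}=o(1)$, the sum in that theorem is at most
$$
\exp\Big(N\big[P(\beta_+)+P(\beta_-)-\tfrac34c_0\delta^2\big]\Big).
$$
By (II) and Chebyshev's inequality, $F(\beta_\pm)\ge NP(\beta_\pm)-c_0N\delta^2/8$ with probability $1-o(1)$. Hence
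$$
G_{\beta_+}\otimes G_{\beta_-}\big(|R|\ge q-c_0\big)\le e^{-c_0N\delta^2/2}\qquad\text{with probability }1-o(1).\tag{13}
$$

### 6.3 Reinforcing one state

We now compare the bonds with a slightly modified set of bonds, in the spirit of [21]. Fix a sign $\epsilon$, draw $\sigma$ from $G_{\beta_\epsilon}$, and for $0<h\le1/2$ put
$$
\tilde g_{ij}=g_{ij}+h\sigma_i\sigma_j/\sqrt N,\qquad\text{so that}\qquad \tilde H(\tau)=H(\tau)+\tfrac h2\big(NR(\sigma,\tau)^2-1\big).
$$

Let $\tilde{\mathbb P}$ be the law of $\tilde g$. Subtracting this perturbation from any set of bonds can only lower the Gibbs weight of $\sigma$. A change of variables therefore gives
$$
d\tilde{\mathbb P}/d\mathbb P\le\langle e^{hH}\rangle_{\beta_\epsilon}\le e^{hF(1)} .
$$
Also $\mathbb Ee^{2hF(1)}\le(\mathbb Ee^{F(1)})^{2h}\le e^{2hN}$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$
\tilde{\mathbb P}(E)\le e^{hN}\,\mathbb P(E)^{1/2}.\tag{14}
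$$

By (12) and (13), for large $N$ the following two bounds hold together with probability at least $1/5$ over $(g,\sigma)$:
$$
G_{\beta_\epsilon}\big(|R(\sigma,\cdot)|\ge q-c_0/2\big)\ge\tfrac15,\qquad G_{\beta_{-\epsilon}}\big(|R(\sigma,\cdot)|\ge q-c_0\big)\le e^{-c_0N\delta^2/4}.
$$
Suppose that $h\le c_2\delta^2$, where $c_2=c_0/(2\max I)$. On this event,
$$
\tilde F(\beta_\epsilon)-F(\beta_\epsilon)\ge\tfrac12\beta_\epsilon hN(q-c_0/2)^2-2,
$$
$$
\tilde F(\beta_{-\epsilon})-F(\beta_{-\epsilon})\le\tfrac12\beta_{-\epsilon}hN(q-c_0)^2+1 .
$$

Consider the centred free energy difference
$$
\Delta(g)=F(\beta_+)-F(\beta_-)-\mathbb E\big[F(\beta_+)-F(\beta_-)\big]=\int_{\beta_-}^{\beta_+}\bar U(b)\,db .
$$
Put $c_1=c_0^2/32$ and take $\delta_0\le c_0^2/16$. The two preceding bounds give
$$
\epsilon\big(\Delta(\tilde g)-\Delta(g)\big)\ge c_1hN\ \text{ with probability at least }\tfrac15,\qquad\text{whenever }\ \frac3{c_1N}\le h\le c_2\delta^2 .\tag{15}
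$$

*Proof of Theorem 1(b).* Take $\delta=C_1N^{-1/3}$ and $h=3/(c_1N)$. By (15),
$$
\mathbb P(|\Delta|\ge1)+\tilde{\mathbb P}(|\Delta|\ge1)\ge1/5 .
$$
Since $hN$ is constant, (14) gives $\mathbb P(|\Delta|\ge1)\ge c$. Thus, for every good $\beta$,
$$
\int_{\beta-\delta}^{\beta+\delta}\mathbb E|\bar U(b)|\,db\ge c .
$$
Integrating over good $\beta$ gives $2\delta\int_I\mathbb E|\bar U|\ge c|I|/2$. ∎

*Proof of Theorem 1(c).* Take $h=c_2\delta^2$. By (II), $\mathbb E\Delta^2=O(N^{7/15})=o((hN)^2)$. So (15) gives $\tilde{\mathbb P}(\epsilon\Delta\ge c_1hN/2)\ge1/6$, and for some $c_3>0$,
$$
\int_{\beta_-}^{\beta_+}\tilde{\mathbb E}\big(\epsilon\bar U(b)\big)_+\,db\ge4c_3\delta^2N .
$$
Part (a) and (14) give $\tilde{\mathbb E}\,\bar U(b)^2\le C\delta^2N^2$. With $x=c_3\delta N$, it follows that
$$
\tilde{\mathbb E}(\epsilon\bar U(b))_+\le x+C\delta N\;\tilde{\mathbb P}\big(\epsilon\bar U(b)\ge x\big)^{1/2}.
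$$
Hence $\tilde{\mathbb P}(\epsilon\bar U(b)\ge x)\ge c$ on a subset of $[\beta_-,\beta_+]$ of measure at least $c\delta$. On that subset, (14) gives
$$
\mathbb P\big(\epsilon\bar U(b)\ge x\big)\ge c^2e^{-2hN}\ge e^{-Cx^2/N}.
$$
Integrating over good $\beta$ shows that such $b$ fill a subset of $I$ whose measure is bounded below. As $\delta$ varies, $x$ covers $[c_3C_1N^{2/3},c_3\delta_0N]$. ∎

## 7. The value of the exponent

The argument of [5] gives the energy the same exponent as the free energy. In effect, it treats the sample-dependent part of $F$ as varying slowly with temperature. Section 6 shows that this part changes by an amount of order one, with probability bounded below, across windows of width of order $N^{-1/3}$. Its derivative is correspondingly large.

We expect that $\operatorname{Var}U(\beta)$ is of order $N$ at every $\beta>1$, as the tails suggest. We have not proved this. Our lower bound on the variance is $N^{2/3}$, it is averaged over temperature, and it concerns Gaussian bonds.

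The loss in the exponent comes from the finite-size error in (II). Suppose that $NP-\mathbb EF=O(N^\gamma)$ and $\operatorname{Var}F=o(N^{2\gamma})$ for some $\gamma\in(1/5,1)$. The same proof then gives Theorem 1(b) with $N^{(1-\gamma)/2}$. The first two predictions of Sec. 1 allow $\gamma=1/3$, which is why they exclude the third.

The replica calculation [12] finds that the coefficient of $N\delta^2$ is extremely small near the critical point. This may be why the effect was not visible at the sizes simulated in [5].

## Appendix A. The self-consistency equation

In the Appendices, $\zeta$ at $q$ means its left limit, so $\zeta$ is smooth on $[0,q]$. The function $\bar\chi(t,x)=\mathbb E[\chi\mid X_t=x]$ is smooth with bounded derivatives. It is positive and tends to zero as $|x|\to\infty$. Put
$$
\omega(t)=1-\mathbb E[a_qa_t]=\tfrac12\mathbb E(a_q-a_t)^2 .
$$
Itô's formula for $\bar\chi\Phi_{xx}$ shows that $\omega$ is Lipschitz. It is positive for $t<q$, because $a_q$ is not determined at time $t$. By (1), $\omega(t)/(q-t)\to\frac12\beta^4\mathbb E\Phi_{xxx}(q,X_q)^2>0$ as $t\to q$. Hence
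$$
c(q-t)\le\omega(t)\le C(q-t).\tag{A1}
$$

Define a bounded symmetric operator $\mathcal S$ by $(f,\mathcal Sf_1)=\mathbb E[\chi M_fM_{f_1}]$. We have $\mathbb EM_f^2=\|f\|^2$, $\mathbb EM_f^4\le C\|f\|^4$ and $\mathbb E\chi^{-2}<\infty$. Two applications of the Cauchy–Schwarz inequality give
$$
(f,\mathcal Sf)\ge c\|f\|^2 .\tag{A2}
$$
Integration by parts gives
$$
(Af)(t)=(2-\zeta(q))\hat f(q)+\int_t^q\zeta'\hat f .\tag{A3}
$$

Now apply (10) with $V_0=m_t$ and $f=\ell$:
$$
\beta\hat\kappa(t)=(1-\omega(t))\hat\ell(t)-\beta^2\,\mathbb E[\chi m_tM_{A\ell}].
$$
Differentiating in $t$ and using $\beta k=\ell-1$, we find
$$
\beta e=\mathcal L\ell-1,\qquad\text{where}\quad \mathcal L\ell=(\omega\hat\ell)'+\beta^2\mathcal SA\ell .\tag{A4}
$$

*Proof of Lemma 7.* The operator $\mathcal L$ is bounded, so it suffices to show that its range is dense. Suppose that $\mathcal L^*f=0$ and put $z=\mathcal Sf$. Then
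$$
\omega f+\int_t^qf\omega'+\beta^2Az=0 .
$$
By (A3), $\omega f$ is absolutely continuous on $[0,q]$, and
$$
\omega f'=\beta^2\zeta'\hat z\qquad\text{on }[0,q).
$$
As $t\to q$, $\omega f$ tends to $-\beta^2(2-\zeta(q))\hat z(q)$. Since $f\in L^2$, (A1) forces $\hat z(q)=0$.

For $r<q$ we therefore have
$$
\int_0^rfz=f(r)\hat z(r)-\beta^2\int_0^r\frac{\zeta'\hat z^2}{\omega}\le|f(r)|\sqrt{q-r}\,\|z\| .
$$
The right side tends to zero along some sequence $r\to q$, again because $f\in L^2$. Thus $(f,\mathcal Sf)\le0$, and $f=0$ by (A2). ∎

## Appendix B. Positivity of the gain

*Proof of Lemma 8.* Suppose that $\|e_n\|\to0$ and, along a subsequence, $\Pi(v_n)\to0$.

**Compactness.** Pair (A4) with $A\ell_n$. By (A3),
$$
\big(A\ell_n,(\omega\hat\ell_n)'\big)=\int\zeta'\omega\hat\ell_n^2\ge0 .
$$
So (A2) shows that $A\ell_n$ is bounded in $L^2$. By (A4), so is $(\omega\hat\ell_n)'$. With (A1) and (A3) this gives
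$$
|\hat\ell_n(t)|\le C(q-t)^{-1/2},\qquad|\hat\ell_n(q)|\le C .
$$
It also shows that $\ell_n$ is bounded in $L^2[0,r]$ for each $r<q$. Pass to a subsequence along which $\hat\ell_n(q)$ converges and $\ell_n\to\ell$ weakly on each $[0,r]$.

Let $\mathcal W_r$ be the filtration of $W$, put $K_n(r)=\int_0^r\ell_n\,dB$, and let $j=\beta\bar\chi_x+\beta\zeta\bar\chi\Phi_x$. Itô's formula gives
$$
\mathbb E[v_n\mid\mathcal W_r]=\bar\chi(r,X_r)K_n(r)+\int_r^q\ell_n(t)\,\mathbb E[j(t,X_t)\mid X_r]\,dt .\tag{B1}
$$

**The limit $\ell$ is constant.** By (B1), the martingale integrand of $v_n$ at time $t$ is $\beta\bar\chi_x(t,X_t)K_n(t)$ plus a function of $X_t$. The variable $\kappa_n(t)a_t$ is also a function of $X_t$. Hence $\Pi(v_n)\to0$ implies
$$
\int_0^r\mathbb E\big[\bar\chi_x(t,X_t)^2\operatorname{Var}(K_n(t)\mid X_t)\big]dt\to0\qquad(r<q).
$$
This expression is weakly lower semicontinuous in $\ell_n$. So for almost every $t$, the variable $\int_0^t\ell\,dB$ is a function of $B_t$ on the event $\bar\chi_x(t,X_t)\ne0$. That event has positive probability.

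The law of $B$ is equivalent to Wiener measure. Under Wiener measure, $\int_0^t\ell\,dB$ is a multiple of $B_t$ plus an independent Gaussian variable, which vanishes only if $\ell$ is constant on $[0,t]$. Thus $\ell$ equals a constant $\ell_0$ on $[0,q)$.

**No constant is possible.** The function $t\mapsto\mathbb E[j(t,X_t)\mid X_r]$ is uniformly Lipschitz on $[r,q]$, and $j(q,X_q)=\beta(\zeta(q)-2)\chi m_q$. Integrate by parts in (B1) and use the bounds on $\hat\ell_n$. For a constant $\ell_1$ independent of $r$, we obtain
$$
\mathbb E[v_n\mid\mathcal W_r]\to\mathbb E[\ell_0\chi B_q+\ell_1\chi m_q\mid\mathcal W_r]\qquad\text{weakly in }L^2 .
$$

On the other hand, $\Pi(v_n)\to0$ and $\|e_n\|\to0$ give
$$
\mathbb E[v_n\mid\mathcal W_r]-\int_0^rk_n\,dm\to0\qquad\text{in }L^2 .
$$
The same weak limit is therefore $(\ell_0-1)m_r/\beta$.

Let $r\to q$. Since $X_q$ has a positive density,
$$
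(\ell_0x+\beta\ell_1\tanh x)\operatorname{sech}^2x=(\ell_0-1)\tanh x\qquad\text{for all }x .
$$
Letting $x\to\infty$ gives $\ell_0=1$. Then $x+\beta\ell_1\tanh x$ vanishes identically, which is impossible. ∎
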